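\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\PP}{\hat{\mathcal P}_2}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}

\begin{document}

\title[Optimal fixed inputs for random orthogonal quantum channels]{A short proof of the optimality of Bell states among fixed inputs for random orthogonal quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a fixed tensor power of a quantum channel defined by a Haar-distributed real isometry, when the output dimension is fixed and the input dimension grows in proportion to that of the environment.
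Fukuda and Nechita showed that, for inputs chosen independently of the channel, the outputs approach an explicit polytope in probability, and that among such inputs products of Bell states (with one maximally mixed factor if the power is odd) have asymptotically the least output entropy.
We give a short, self-contained proof of both statements.
It tests the output against traceless observables, and it uses no Weingarten calculus, no geodesics in the symmetric group and no spectral analysis of diagram algebras.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

The classical capacity of a quantum channel $\Phi$ is given by a formula which involves all the tensor powers $\Phi^{\otimes r}$ \cite{Hol98,SW97}. In general these powers cannot be dispensed with: Hastings \cite{Has09} proved that the minimum output entropy is not additive, and by a result of Shor \cite{Sho04} the same then holds for the Holevo capacity. In Hastings' example, a Bell state is sent through a random channel and its complex conjugate. One would like to know whether other entangled inputs do better when more copies of the channel are available.

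Fukuda and Nechita studied this question for \emph{fixed} inputs, that is, inputs which do not depend on the realization of the random channel. They treated conjugate pairs of channels in \cite{FN14}, and random orthogonal channels, which equal their own conjugates, in \cite{FN18}. The purpose of this paper is to give a simpler proof of the main result of the latter work, \cite[Theorem 6.1 and Corollary 6.2]{FN18}, in its full generality. Here is an informal version; the precise statements are Theorem \ref{thm:main} and Corollary \ref{cor:entropy}.

\begin{theorem*}[Fukuda--Nechita]
Fix $r$, $k$ and $t\in(0,1)$, and let $\Phi_n$ be the channel with output space $\mathbb C^k$ defined by a Haar-distributed isometry $\mathbb R^{d_n}\to\mathbb R^k\otimes\mathbb R^n$, where $d_n\sim tkn$. For every fixed sequence of input states, the outputs of $\Phi_n^{\otimes r}$ approach in probability a polytope whose vertices are indexed by the partial pairings of $\{1,\dots,r\}$. Among fixed sequences, the least asymptotic output entropy is attained by a product of $\lfloor r/2\rfloor$ Bell states, completed by a maximally mixed state if $r$ is odd.
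\end{theorem*}

The proof in \cite{FN18}, the only one we know of, expands the moments of the output with the graphical Weingarten calculus. It selects the dominant terms using the asymptotics of the Weingarten function from \cite{CS06} and four lemmas on pairings and geodesics, and it regroups them by M\"obius inversion. The asymptotic positivity of the resulting coefficients is imported from \cite[Theorem 3.5 and Corollary 3.6]{FN14}, where it comes from the spectral analysis of a multiplication operator on a diagram algebra. Our proof differs in three points.

First, we work with \emph{traceless observables}. The adjoint channel fixes the identity, so nothing is lost by doing so. For such observables, all the terms in the expansion of the Haar average are bounded. It is then enough to know that a certain Gram matrix tends to the identity, and the dominant terms are found by one count (Theorem \ref{thm:wick}).

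Second, we make \emph{no separate moment computation}. The variance of the output is read from the formula for the mean, applied to $2r$ copies of the channel.

Third, our coefficients are \emph{positive by construction}. Up to normalization, they are the probabilities of the outcomes when the input is tested for a Bell state on each pair of sites in turn (Lemma \ref{lem:weights}).

Several ingredients are borrowed, although we prove all of them here. The polytope, the formula for the mean output and the use of the second moment, with its bound for pairs joining two copies of the input, come from \cite{FN18}. The relations between Bell projections used in Lemma \ref{lem:weights} appear in \cite[Section 3]{FN14}. Lemma \ref{lem:brauer} is the easy, large-dimensional case of a theorem of Brauer \cite{Bra37}. Computing Haar averages through a Gram matrix is the method of \cite{CS06}. That this matrix is asymptotically diagonal is well known \cite{Wei78,Ban10}, and Harrow \cite{Har23} has used the unitary version of this fact, along with operator norms of diagrams, in quantum information theory. Finally, centering in order to remove singletons is a familiar device from moment proofs of central limit theorems \cite{NS06}; see \cite{DP26} for a recent use with traceless operators. Our contribution is to show that these elementary facts suffice.

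Section \ref{sec:qit} fixes the notation. In Section \ref{sec:pairings} we associate to every input state a probability distribution on partial pairings, and in Section \ref{sec:integration} we compute the one Haar integral that we need. The outputs are described in Section \ref{sec:outputs}, and the main result is deduced in Section \ref{sec:optimal}. Section \ref{sec:discussion} comments on the scope of the method.

\section{Preliminaries from quantum information theory}\label{sec:qit}

We write $\mathcal M_d$ for the complex $d\times d$ matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the norm of the scalar product $\langle X,Y\rangle=\Tr(X^*Y)$. For matrices, the symbol $O(\cdot)$ refers to the operator norm. Such estimates are meant for large dimension, and their constants may depend on the number of tensor factors and on the parameters $k,t$, but never on an input state.

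A \emph{state} is a positive semidefinite matrix of trace one. The entropy $H(\rho)=-\Tr\rho\log\rho$ is uniformly continuous and strictly concave on the states of $\mathcal M_d$. Its maximum $\log d$ is attained only at $I/d$.

The \emph{Bell state} is the rank one projection $\hat\omega_d=d^{-1}\Omega\Omega^*$, where $\Omega=\sum_{i=1}^d e_i\otimes e_i$. It satisfies
\begin{equation}\label{eq:bell-trace}
\Tr[\hat\omega_d(X\otimes Y)]=d^{-1}\Tr(XY^\top).
\end{equation}
From $(\Omega^*\otimes I)(I\otimes\Omega)=I$ and $\|\Omega\|=\sqrt d$ we also get, on $(\mathbb C^d)^{\otimes 3}$,
\begin{equation}\label{eq:overlap}
\|(\hat\omega_d\otimes I)(I\otimes\hat\omega_d)\|=d^{-2}\,\|(\Omega\otimes I)(I\otimes\Omega^*)\|\le d^{-1}.
\end{equation}

\section{Partial pairings and Bell projections}\label{sec:pairings}

A \emph{partial pairing} of $[r]=\{1,\dots,r\}$ is a set of disjoint pairs of elements of $[r]$, possibly empty. It is a \emph{pairing} if it covers $[r]$. Let $\PP(r)$ be the set of partial pairings. For a pair $p=\{i,j\}$, let $P_p$ be the projection on $(\mathbb C^d)^{\otimes r}$ which acts as $\hat\omega_d$ on the sites $i,j$ and as the identity elsewhere. For $B\in\PP(r)$ we define the projection
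$$P_B=P_B^{(d)}:=\prod_{p\in B}P_p .$$
The next lemma says that, in any state, these projections behave like the events ``$A$ contains $B$'' for a random partial pairing $A$.

\begin{lemma}\label{lem:weights}
For every state $\rho$ on $(\mathbb C^d)^{\otimes r}$ there is a probability vector $(w_A)_{A\in\PP(r)}$ such that
\begin{equation}\label{eq:weights}
\Tr(\rho P_B)=\sum_{A\in\PP(r),\ A\supseteq B}w_A+O(d^{-1})\qquad\text{for all }B\in\PP(r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of all pairs in $[r]$, listed in some order. For an arbitrary subset $A\subseteq\mathcal E$, let $Q_A$ be the ordered product over $p\in\mathcal E$ whose factor is $P_p$ if $p\in A$, and $I-P_p$ if $p\notin A$. Since $P_p+(I-P_p)=I$, we have
\begin{equation}\label{eq:sumQ}
P_B=\sum_{A:\ B\subseteq A\subseteq\mathcal E}Q_A .
\end{equation}
For distinct pairs $p,q$, the projections $P_p,P_q$ commute if $p$ and $q$ are disjoint, and $\|P_pP_q\|\le d^{-1}$ otherwise, by \eqref{eq:overlap}. Hence we may reorder the factors of $Q_A$, or of $Q_A^*Q_A$, at the cost of an error $O(d^{-1})$. This has two consequences.
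\begin{itemize}
\item Bringing equal factors together gives $Q_A^*Q_A=Q_A+O(d^{-1})$.
\item If $A\notin\PP(r)$, then $A$ contains two overlapping pairs, and bringing their factors together gives $Q_A=O(d^{-1})$.
\end{itemize}
By \eqref{eq:sumQ}, the non-negative numbers $\Tr(\rho\,Q_A^*Q_A)$, for $A\in\PP(r)$, therefore satisfy \eqref{eq:weights}. The case $B=\emptyset$ shows that their sum is $1+O(d^{-1})$, and we divide them by this sum.
\end{proof}

\section{Integration of traceless matrices over the orthogonal group}\label{sec:integration}

We index the entries of $T\in\mathcal M_N^{\otimes m}$ by tuples $\bi=(i_x)_{x\in L}$ with values in $[N]$. Here $L=\{1,\dots,m,1',\dots,m'\}$, and $i_s,i_{s'}$ are the row and the column index of the $s$-th factor. We call $T$ \emph{invariant} if it commutes with $U^{\otimes m}$ for all $U\in\mathcal O(N)$, that is, if
\begin{equation}\label{eq:invariance}
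T_{\bi}=\sum_{\bj}\Big(\prod_{x\in L}U_{i_xj_x}\Big)T_{\bj}\qquad\text{for all $\bi$ and all }U\in\mathcal O(N).
\end{equation}
To a pairing $\alpha$ of $L$ we associate the matrix $D_\alpha$ with entries
$$(D_\alpha)_{\bi}:=N^{-m/2}\prod_{\{x,y\}\in\alpha}\delta_{i_xi_y}.$$
It is invariant because $UU^\top=I$. The following lemma is classical \cite{Bra37}. We include a proof, modelled on the usual way of characterizing Gaussian laws by a rotation through $\pi/4$.

\begin{lemma}\label{lem:brauer}
If $N>2m$, every invariant $T$ is a linear combination of the matrices $D_\alpha$.
\end{lemma}

\begin{proof}
The \emph{pattern} of $\bi$ is the partition of $L$ into the level sets of $x\mapsto i_x$. Taking permutation matrices in \eqref{eq:invariance}, we see that $T_{\bi}$ depends only on the pattern of $\bi$. If this pattern is a pairing $\beta$, then $(D_\alpha)_{\bi}=N^{-m/2}\delta_{\alpha\beta}$. So, after subtracting a combination of the $D_\alpha$, we may assume that $T_{\bi}=0$ whenever the pattern of $\bi$ is a pairing.

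Suppose that $T\ne0$, and among the tuples with $T_{\bi}\neq0$ choose one with as many distinct values as possible. Some value $u$ occurs in $\bi$ exactly $\nu\geq1$ times with $\nu\neq2$, and some value $v$ does not occur. Apply \eqref{eq:invariance} to the rotation of the $(u,v)$-plane with $U_{uu}=U_{uv}=2^{-1/2}$. We get $T_{\bi}=2^{-\nu/2}\sum_{\bj}T_{\bj}$, where $\bj$ runs over the $2^\nu$ tuples obtained from $\bi$ by changing some occurrences of $u$ into $v$. Two of them have the pattern of $\bi$. The others have more distinct values and contribute zero. Thus $T_{\bi}=2^{1-\nu/2}T_{\bi}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:wick}
Let $Y_1,\dots,Y_m\in\mathcal M_N$ satisfy $\Tr Y_s=0$ and $\|Y_s\|\le1$, and let $U\in\mathcal O(N)$ be Haar-distributed. Then
\begin{equation}\label{eq:wick}
\mathbb E\bigotimes_{s=1}^m U^\top Y_sU=\sum_{B\text{ pairing of }[m]}\ \Big(\prod_{\{i,j\}\in B}\frac{\Tr(Y_iY_j^\top)}{N}\Big)P_B^{(N)}+O(N^{-1}),
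\end{equation}
with a constant depending only on $m$. For odd $m$ the sum is empty.
\end{theorem}

\begin{proof}
For a pairing $\alpha$ of $L$, put $y_\alpha:=\langle D_\alpha,Y_1\otimes\cdots\otimes Y_m\rangle$. We begin by bounding $D_\alpha$ and $y_\alpha$.

Let $b\le m/2$ be the number of pairs of $\alpha$ joining two unprimed labels; there are as many joining two primed labels. Up to multiplication on each side by a permutation of the tensor factors, $N^{m/2}D_\alpha$ equals $(N\hat\omega_N)^{\otimes b}\otimes I^{\otimes(m-2b)}$. Hence
\begin{equation}\label{eq:normD}
\|D_\alpha\|=N^{b-m/2}\le1 .
\end{equation}
Erasing the primes turns $\alpha$ into a multigraph on $[m]$ in which all degrees are two. It is a disjoint union of, say, $\ell$ cycles. The number $N^{m/2}y_\alpha$ is a product of $\ell$ traces: each cycle contributes the trace of the product of the $Y_s$ along it, some of them transposed. Each trace has modulus at most $N$, and a cycle of length one contributes $\Tr Y_s=0$. So either $y_\alpha=0$, or all cycles have length at least two and
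\begin{equation}\label{eq:boundy}
|y_\alpha|\le N^{\ell-m/2}\le1 .
\end{equation}

Now let $T$ be the left hand side of \eqref{eq:wick}. It is invariant, so $T=\sum_\beta c_\beta D_\beta$ by Lemma \ref{lem:brauer}. Since $D_\alpha$ is invariant, $\langle D_\alpha,T\rangle=y_\alpha$. In other words $\Gamma c=y$, where $\Gamma_{\alpha\beta}=\langle D_\alpha,D_\beta\rangle$. The number of tuples which are constant on the pairs of both $\alpha$ and $\beta$ is $N^m$ if $\alpha=\beta$, and at most $N^{m-1}$ otherwise. Thus $\Gamma$, whose size depends only on $m$, equals $I+O(N^{-1})$. By \eqref{eq:boundy} we get $c_\alpha=y_\alpha+O(N^{-1})$, and then by \eqref{eq:normD}
$$T=\sum_\alpha y_\alpha D_\alpha+O(N^{-1}).$$

A non-zero term of this sum has norm at most $N^{\ell+b-m}$, which is at most $N^{-1}$ unless $\ell=b=m/2$. In that case all cycles have length two, and no pair joins a primed label to an unprimed one. This means that $\alpha$ consists of the pairs $\{i,j\}$ and $\{i',j'\}$, where $\{i,j\}$ runs over a pairing $B$ of $[m]$. For such an $\alpha$ we have $D_\alpha=P_B^{(N)}$ and $y_\alpha=\prod_{\{i,j\}\in B}N^{-1}\Tr(Y_iY_j^\top)$.
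\end{proof}

\section{Outputs of tensor powers of random orthogonal channels}\label{sec:outputs}

The model is that of \cite{FN18}. Fix $k\ge2$ (the case $k=1$ is trivial) and $t\in(0,1)$, and let $d_n\le kn$ be positive integers with $d_n\sim tkn$. We abbreviate
$$d=d_n,\qquad N=kn,\qquad \theta_n=\frac1n+\Big|\frac dN-t\Big|,$$
so that $\theta_n\to0$. Let $U\in\mathcal O(N)$ be Haar-distributed, and let $J:\mathbb R^d\to\mathbb R^N=\mathbb R^k\otimes\mathbb R^n$ be the inclusion of the first $d$ coordinates. The isometry $V=UJ$ defines the random channel
$$\Phi_n:\mathcal M_d\to\mathcal M_k,\qquad \Phi_n(X)=[\operatorname{id}_k\otimes\Tr_n](VXV^\top).$$

Put $\Delta:=t(\hat\omega_k-k^{-2}I)\in\mathcal M_k^{\otimes 2}$. For $B\in\PP(r)$ and a state $\rho$ on $(\mathbb C^d)^{\otimes r}$, define
$$R_B:=\Big[\bigotimes_{\{i,j\}\in B}\Delta_{ij}\Big]\otimes\Big[\bigotimes_{s\notin\bigcup B}k^{-1}I_s\Big],\qquad
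M_r(\rho):=\sum_{B\in\PP(r)}\Tr(\rho P_B)\,R_B,$$
where the subscripts $ij$ and $s$ indicate the sites. The matrix $M_r(\rho)$ is Hermitian, and it is bounded uniformly in $n$ and $\rho$.

\begin{theorem}\label{thm:mean}
For every $r\geq 1$ and every non-random state $\rho$ on $(\mathbb C^d)^{\otimes r}$,
$$\mathbb E\,\Phi_n^{\otimes r}(\rho)=M_r(\rho)+O(\theta_n).$$
\end{theorem}

\begin{proof}
Fix a basis of $\mathcal M_k$ made of $I$ and of traceless matrices of norm one. It is enough to compare the traces of both sides against $X=X_1\otimes\cdots\otimes X_r$, with each $X_s$ in this basis. Let $\Lambda=\{s:X_s\ne I\}$. We have
$$\Tr[X\,\Phi_n^{\otimes r}(\rho)]=\Tr\Big[\rho\,\bigotimes_{s=1}^rJ^\top U^\top(X_s\otimes I_n)UJ\Big].$$
The factors with $s\notin\Lambda$ equal $I_d$. To the others we apply Theorem \ref{thm:wick}, with $Y_s=X_s\otimes I_n$. Compression by $J$ on each site does not increase the norm of the error, and it maps $\hat\omega_N$ to $(d/N)\hat\omega_d$. Replacing $d/N$ by $t$, we obtain
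\begin{equation}\label{eq:tested}
\mathbb E\Tr[X\,\Phi_n^{\otimes r}(\rho)]=\sum_{B\text{ pairing of }\Lambda}\Tr(\rho P_B)\prod_{\{i,j\}\in B}\frac tk\Tr(X_iX_j^\top)+O(\theta_n).
\end{equation}
On the other hand, $\Tr(XR_B)$ vanishes if $B$ misses a site of $\Lambda$, because $X_s$ is traceless there. It also vanishes if $B$ covers a site outside $\Lambda$, because both partial traces of $\Delta$ are zero. If $B$ is a pairing of $\Lambda$, then by \eqref{eq:bell-trace} it equals the product over $\{i,j\}\in B$ in \eqref{eq:tested}. Hence the sum in \eqref{eq:tested} is $\Tr[XM_r(\rho)]$.
\end{proof}

\begin{theorem}\label{thm:variance}
Under the same assumptions,
$$\mathbb E\,\big\|\Phi_n^{\otimes r}(\rho)-M_r(\rho)\big\|_2^2=O(\theta_n).$$
\end{theorem}

\begin{proof}
Write $Z=\Phi_n^{\otimes r}(\rho)$ and $M=M_r(\rho)$. Since $Z\otimes Z=\Phi_n^{\otimes 2r}(\rho\otimes\rho)$, Theorem \ref{thm:mean} gives
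$$\mathbb E[Z\otimes Z]=M_{2r}(\rho\otimes\rho)+O(\theta_n).$$
Suppose that $B\in\PP(2r)$ contains a pair $p=\{i,j\}$ with $i\le r<j$. The marginal of $\rho\otimes\rho$ on these two sites is a product $\sigma\otimes\tau$ of states, so by \eqref{eq:bell-trace}
$$0\le\Tr[(\rho\otimes\rho)P_B]\le\Tr[(\rho\otimes\rho)P_p]=d^{-1}\Tr(\sigma\tau^\top)\le d^{-1}.$$
The other $B$ are the unions of a partial pairing of each half of $[2r]$, and their terms add up to $M\otimes M$. Hence $\mathbb E[Z\otimes Z]=M\otimes M+O(\theta_n)$. Applying the linear form $X\otimes Y\mapsto\Tr(XY)$ gives $\mathbb E\Tr Z^2=\Tr M^2+O(\theta_n)$. Together with $\mathbb EZ=M+O(\theta_n)$, this yields
\[\mathbb E\|Z-M\|_2^2=\mathbb E\Tr Z^2-2\Tr(M\,\mathbb EZ)+\Tr M^2=O(\theta_n).\qedhere\]
\end{proof}

\section{Optimal fixed sequences of inputs}\label{sec:optimal}

Consider the isotropic state $\eta:=\Delta+k^{-2}I=t\hat\omega_k+(1-t)k^{-2}I$, known from the Bell state phenomenon of \cite{CN10}. For $A\in\PP(r)$, define
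$$S_A:=\Big[\bigotimes_{\{i,j\}\in A}\eta_{ij}\Big]\otimes\Big[\bigotimes_{s\notin\bigcup A}k^{-1}I_s\Big],\qquad
K_{r,k,t}:=\conv\{S_A:A\in\PP(r)\}.$$
Distances below are taken in $\|\cdot\|_2$; the choice of norm is immaterial, as the output dimension is fixed. We can now prove \cite[Theorem 6.1 and Corollary 6.2]{FN18}.

\begin{theorem}\label{thm:main}
Fix $r\ge1$, and let $\Phi_n$ be the random orthogonal channels of Section \ref{sec:outputs}, with $k$ and $t\in(0,1)$ fixed and $d_n\sim tkn$. For every non-random sequence of states $\rho_n$ on $(\mathbb C^{d_n})^{\otimes r}$ and every $\varepsilon>0$,
$$\lim_{n\to\infty}\mathbb P\big[\dist(\Phi_n^{\otimes r}(\rho_n),K_{r,k,t})>\varepsilon\big]=0 .$$
\end{theorem}

\begin{proof}
Expanding each factor $\eta=\Delta+k^{-2}I$ gives $S_A=\sum_{B\subseteq A}R_B$. Let $w^{(n)}$ be the probability vector which Lemma \ref{lem:weights} associates to $\rho_n$. Then, with $A$ and $B$ running over $\PP(r)$,
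$$M_r(\rho_n)=\sum_B\sum_{A\supseteq B}w^{(n)}_AR_B+O(n^{-1})=\sum_Aw^{(n)}_AS_A+O(n^{-1}).$$
By Theorem \ref{thm:variance},
\begin{equation}\label{eq:mixture}
\mathbb E\,\Big\|\Phi_n^{\otimes r}(\rho_n)-\sum_Aw^{(n)}_AS_A\Big\|_2^2=O(\theta_n).
\end{equation}
The sum over $A$ belongs to $K_{r,k,t}$, and Markov's inequality concludes the proof.
\end{proof}

\begin{corollary}\label{cor:entropy}
In the setting of Theorem \ref{thm:main}, let $B_0\in\PP(r)$ have $\lfloor r/2\rfloor$ pairs, and put
$$G_n:=\Big[\bigotimes_{\{i,j\}\in B_0}(\hat\omega_{d_n})_{ij}\Big]\otimes\Big[\bigotimes_{s\notin\bigcup B_0}d_n^{-1}I_s\Big].$$
Then $\Phi_n^{\otimes r}(G_n)\to S_{B_0}$ in probability. Moreover, for every non-random sequence of input states $\rho_n$ and every $\varepsilon>0$,
$$\lim_{n\to\infty}\mathbb P\big[H(\Phi_n^{\otimes r}(\rho_n))<H(\Phi_n^{\otimes r}(G_n))-\varepsilon\big]=0 .$$
\end{corollary}

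\begin{proof}
We have $M_1(I/d)=I/k$ and $M_2(\hat\omega_d)=k^{-2}I+\Delta=\eta$. By Theorem \ref{thm:variance}, $\Phi_n(I/d)\to I/k$ and $\Phi_n^{\otimes2}(\hat\omega_d)\to\eta$ in probability. The state $\Phi_n^{\otimes r}(G_n)$ is a tensor product of these matrices, so it tends to $S_{B_0}$.

Next, $H(S_A)=r\log k-|A|\,(2\log k-H(\eta))$, and $H(\eta)<2\log k$. By concavity, every probability vector $w$ satisfies
\begin{equation}\label{eq:concavity}
H\Big(\sum_Aw_AS_A\Big)\ge\sum_Aw_AH(S_A)\ge H(S_{B_0}).
\end{equation}
Thus $H\geq H(S_{B_0})$ on $K_{r,k,t}$. Since $H$ is uniformly continuous, Theorem \ref{thm:main} and the first part of the proof show that, with probability tending to one,
\[H(\Phi_n^{\otimes r}(\rho_n))\ge H(S_{B_0})-\varepsilon/2\ge H(\Phi_n^{\otimes r}(G_n))-\varepsilon .\qedhere\]
\end{proof}

The proof of the main result is now complete. We add two complements, which were not used above.

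\begin{remark}
Among fixed sequences, there are essentially no other optimal inputs. Suppose that $H(\Phi_n^{\otimes r}(\rho_n))\to H(S_{B_0})$ in probability. By \eqref{eq:mixture}, every limit point $w$ of $(w^{(n)})$ gives equality throughout \eqref{eq:concavity}. The states $S_A$ are distinct, as their two-site marginals show. By strict concavity, $w$ is therefore a point mass at some $A$ with $|A|=\lfloor r/2\rfloor$. Then \eqref{eq:weights} gives
$$\max_{|A|=\lfloor r/2\rfloor}\Tr(\rho_nP_A)\to1 .$$
For even $r$, this says that the fidelity of $\rho_n$ with a product of Bell states tends to one, for a pairing which may depend on $n$.
\end{remark}

\begin{remark}
Almost sure convergence, which is not obtained in \cite{FN18} (see Remark 5.7 there), follows if one adds concentration of measure. There is an absolute constant $c>0$ such that every $\lambda$-Lipschitz function $F$ on $(\mathcal{SO}(N),\|\cdot\|_2)$ satisfies $\mathbb P[F\ge\mathbb EF+\varepsilon]\le\exp(-c(N-2)\varepsilon^2/\lambda^2)$ under the Haar measure \cite[Chapter 5]{Mec19}. For large $n$ we have $d<N$, so we may take $U\in\mathcal{SO}(N)$ without changing the law of $V$. Isometries satisfy $\|V^{\otimes r}-W^{\otimes r}\|\le r\|V-W\|$, and the partial trace does not increase the trace norm. Hence $F=\|\Phi_n^{\otimes r}(\rho_n)-M_r(\rho_n)\|_2$ is a $2r$-Lipschitz function of $U$. Its mean tends to zero by Theorem \ref{thm:variance}. By the Borel--Cantelli lemma, $F$ tends to zero almost surely, and so does the distance in Theorem \ref{thm:main}.
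\end{remark}

\section{Discussion}\label{sec:discussion}

The role of tracelessness can be seen in \eqref{eq:boundy}. For general matrices $Y_s$ of norm one, the numbers $y_\alpha$ can be as large as $N^{m/2}$. The small off-diagonal entries of $\Gamma^{-1}$, which is the Weingarten matrix up to normalization, then contribute to the limit. This is why \cite{FN18} needs their orders and their signs. The alternating sums found there add up to the matrices $R_B$, which appear directly once the observables are centered.

Like the original theorem, our results concern inputs which do not depend on the channel, and a fixed power $r$. The estimate \eqref{eq:mixture} is uniform in the input, but the supremum over inputs stands outside the expectation. The difference matters already for $r=1$: we have $K_{1,k,t}=\{I/k\}$, whereas for Haar-distributed complex isometries the set of all outputs has a non-trivial limit \cite{CFN15}. In particular, we do not determine the true minimum output entropy of $\Phi_n^{\otimes r}$, and we make no claim about the conjectures of \cite[Section 7]{FN18}.

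\begin{thebibliography}{CFN15}

\bibitem[Ban10]{Ban10}
Teodor Banica.
\newblock The orthogonal {W}eingarten formula in compact form.
\newblock {\em Letters in Mathematical Physics}, 91(2):105--118, 2010.

\bibitem[Bra37]{Bra37}
Richard Brauer.
\newblock On algebras which are connected with the semisimple continuous groups.
\newblock {\em Annals of Mathematics}, 38(4):857--872, 1937.

\bibitem[CFN15]{CFN15}
Beno{\^\i}t Collins, Motohisa Fukuda, and Ion Nechita.
\newblock On the convergence of output sets of quantum channels.
\newblock {\em Journal of Operator Theory}, 73(2):333--360, 2015.

\bibitem[CN10]{CN10}
Beno{\^\i}t Collins and Ion Nechita.
\newblock Random quantum channels {I}: graphical calculus and the {B}ell state phenomenon.
\newblock {\em Communications in Mathematical Physics}, 297(2):345--370, 2010.

\bibitem[C{\'S}06]{CS06}
Beno{\^\i}t Collins and Piotr {\'S}niady.
\newblock Integration with respect to the {H}aar measure on unitary, orthogonal and symplectic group.
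\newblock {\em Communications in Mathematical Physics}, 264(3):773--795, 2006.

\bibitem[DP26]{DP26}
Neil Dowling and Silvia Pappalardi.
\newblock Page curve for local-operator entanglement from free probability.
\newblock {\em arXiv:2605.02995}, 2026.

\bibitem[FN14]{FN14}
Motohisa Fukuda and Ion Nechita.
\newblock Asymptotically well-behaved input states do not violate additivity for conjugate pairs of random quantum channels.
\newblock {\em Communications in Mathematical Physics}, 328(3):995--1021, 2014.

\bibitem[FN18]{FN18}
Motohisa Fukuda and Ion Nechita.
\newblock On the minimum output entropy of random orthogonal quantum channels.
\newblock {\em IEEE Transactions on Information Theory}, 64(2):1374--1384, 2018.
\newblock Statements are numbered as in arXiv:1703.08979.

\bibitem[Har23]{Har23}
Aram~W. Harrow.
\newblock Approximate orthogonality of permutation operators, with application to quantum information.
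\newblock {\em arXiv:2309.00715}, 2023.

\bibitem[Has09]{Has09}
Matthew~B. Hastings.
\newblock Superadditivity of communication capacity using entangled inputs.
\newblock {\em Nature Physics}, 5(4):255--257, 2009.

\bibitem[Hol98]{Hol98}
Alexander~S. Holevo.
\newblock The capacity of the quantum channel with general signal states.
\newblock {\em IEEE Transactions on Information Theory}, 44(1):269--273, 1998.

\bibitem[Mec19]{Mec19}
Elizabeth~S. Meckes.
\newblock {\em The random matrix theory of the classical compact groups}.
\newblock Cambridge University Press, 2019.

\bibitem[NS06]{NS06}
Alexandru Nica and Roland Speicher.
\newblock {\em Lectures on the combinatorics of free probability}.
\newblock Cambridge University Press, 2006.

\bibitem[Sho04]{Sho04}
Peter~W. Shor.
\newblock Equivalence of additivity questions in quantum information theory.
\newblock {\em Communications in Mathematical Physics}, 246(3):453--472, 2004.

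\bibitem[SW97]{SW97}
Benjamin Schumacher and Michael~D. Westmoreland.
\newblock Sending classical information via noisy quantum channels.
\newblock {\em Physical Review A}, 56(1):131--138, 1997.

\bibitem[Wei78]{Wei78}
Don Weingarten.
\newblock Asymptotic behavior of group integrals in the limit of infinite rank.
\newblock {\em Journal of Mathematical Physics}, 19(5):999--1001, 1978.

\end{thebibliography}

\end{document}
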